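# A PARTIAL INVERSE SPANNING TREE PROBLEM AND SUBSET FEEDBACK EDGE SETS: APPROXIMATION BELOW THE FACTOR TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a forest F in an undirected graph and a cost vector c, the partial inverse spanning tree problem asks for the nearest cost vector under which some minimum spanning tree contains F. We study the weighted $L_1$ version in which costs may only be raised and the edges of F have a common cost. This version is equivalent to the weighted subset feedback edge set problem: delete edges of least total weight so that no cycle passes through a special edge. That problem contains multiway cut and is the matroid dual of Steiner forest. To our knowledge, its best approximation ratio has been 2 since 1996. We give a deterministic polynomial-time algorithm with ratio $2-10^{-13}$ for all undirected graphs with nonnegative weights, so 2 is not the approximation threshold of either problem. The algorithm starts from a minimum weight basis of cuts. When this basis costs almost twice the optimum, a linear program finds replacements for some of its cuts that share edges. If the edges of F have L distinct costs, the same algorithm gives ratio $(2-10^{-13})L$ for the increase-only inverse problem.

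## 1. INTRODUCTION

An inverse optimization problem specifies a solution and asks for the smallest change in the costs that makes it optimal. A *partial* inverse problem specifies only part of the solution. For spanning trees the specified part is a forest F, and we must choose both the new costs and a tree that completes F. This paper asks how well that choice can be approximated.

Sokkalingam, Ahuja and Orlin [1996] settled the case in which the whole tree is given, by showing that the $L_1$ and weighted $L_1$ problems are duals of assignment and transportation problems. Ahuja and Orlin [2000] and Hochbaum [2003] gave faster algorithms. When only a forest is given, the direction of the changes matters. Cai, Duin, Yang and Zhang [2008] solved the problem in polynomial time when costs may only be lowered. Li, Zhang and Du [2018], working with maximum spanning trees, proved that the opposite direction is APX-hard. Bérczi, Mendoza-Cadena and Soto [2025] treat related questions for matroids.

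The difficulty of raising costs already appears when the required edges all have the same cost. The problem is then the *subset feedback edge set problem*. Even, Naor, Schieber and Zosin [2000] gave a 2-approximation for it, first announced in 1996. Chekuri and Madan [2016] later found a linear relaxation with constant integrality gap. We know of no earlier algorithm with a constant ratio below 2 on general graphs.

The neighboring problems do not indicate whether such an algorithm should exist. Multiway cut is the case in which F is a star, and Călinescu, Karloff and Rabani [2000] brought its ratio from 2 down to 3/2. For minimum k-cut, the ratio 2 of Saran and Vazirani [1995] is optimal under the Small Set Expansion Hypothesis (Manurangsi [2018]). Our problem asks for a cheapest set that spans F in a cographic matroid (Fomin, Golovach, Lokshtanov and Saurabh [2018]). The same question in a graphic matroid is the Steiner forest problem, where the factor 2 was broken only recently, by Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi [2025].

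We prove that the factor 2 can be broken in the cographic case as well. The weighted subset feedback edge set problem has a deterministic polynomial-time $(2-10^{-13})$-approximation. So does the increase-only partial inverse spanning tree problem when the required edges have a common cost. We have not tried to optimize the constant.

The algorithm uses the cut tree of Gomory and Hu [1961], much as Saran and Vazirani do. Improving a greedy basis by exchanging some of its elements goes back to the Steiner tree algorithm of Zelikovsky [1993]. Our linear program and its threshold rounding are modeled on those of Călinescu, Karloff and Rabani. Their method needs a list of terminals to be separated from one another, and our problem supplies no such list: feasibility is an acyclicity condition, and the cycles may be long. The main new step is to show that whenever the greedy basis costs almost twice the optimum, most of its cost can be attributed to explicit *pairs* of nodes. These pairs take the place of the terminals.

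Section 2 gives the transformation and restates feasibility in linear algebra. Section 3 describes a factor two algorithm and what its tight instances must look like. Section 4 presents the improved algorithm, and Section 5 proves its ratio. Section 6 returns to the inverse problem.

## 2. TRANSFORMATION TO THE SUBSET FEEDBACK EDGE SET PROBLEM

Let G = (N, A) be a connected undirected graph with n nodes. Parallel edges are allowed, and all data are rational. Each edge e has a cost $c_e$ and a weight $w_e\ge 0$. We are given a forest $F\subseteq A$ of *required* edges. The increase-only partial inverse spanning tree problem is

$$\text{Minimize } \sum_{e\in A} w_e(d_e-c_e)\ \text{ subject to } d\ge c \text{ and some minimum spanning tree for } d \text{ contains } F. \tag{1}$$

A minimum spanning tree stays minimum when one of its edges becomes cheaper. We may therefore fix $d_f=c_f$ for all $f\in F$.

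**Property 1.** *Some minimum spanning tree for d contains F if and only if no $f\in F$ lies on a cycle made of edges of F and edges e with $d_e<d_f$.*

**Proof.** Suppose that f lies on such a cycle and that $T\supseteq F$ is a spanning tree. Another edge e of the cycle joins the two components of $T-f$. It is not in F, so $d_e<d_f$ and T is not minimum. Conversely, if there is no such cycle, Kruskal's algorithm with ties broken in favor of F accepts every edge of F. ♦

Assume until Section 6 that every required edge has cost C. Let E be the set of edges outside F with $c_e<C$, and give each $e\in E$ the *capacity* $u_e=w_e(C-c_e)$. By Property 1, it suffices to choose a set $X\subseteq E$ and raise its costs to C. Thus (1) becomes

$$\text{Minimize } u(X)\ \text{ subject to } X\subseteq E \text{ and no cycle of } (N,(E\setminus X)\cup F) \text{ contains an edge of } F. \tag{2}$$

Every instance of (2) arises in this way: use cost 0 on E, cost 1 on F, and weights $w_e=u_e$ on E. If the graph is disconnected, add further edges of cost 1.

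Problem (2) is the subset feedback edge set problem with undeletable special edges. In the usual statement, special edges may be deleted and need not form a forest. To put that version in the form (2), replace each special edge by a path of two edges, one in E carrying the weight and one in F. If special nodes are given instead, declare their incident edges special.

For $S\subseteq N$, let $\partial S$ be the set of edges of E with exactly one end in S, and let $\delta(S)=u(\partial S)$. Let $v(S)\in GF(2)^F$ be the indicator vector of the edges of F with exactly one end in S. Then $v(S\triangle S')=v(S)+v(S')$. All vector spaces below are over GF(2).

**Property 2.** *(a) If the vectors v(S) of a family of node sets span $GF(2)^F$, then the union of the sets $\partial S$ is feasible for (2).*

*(b) If X is feasible, then the vectors of the components of $(N,E\setminus X)$ span $GF(2)^F$.*

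**Proof.** In (a), the unit vector of $f\in F$ equals v(S) for a symmetric difference S of members of the family. All of $\partial S$ is deleted, so f is the only remaining edge that leaves S. Hence f lies on no cycle.

In (b), each $f\in F$ is a bridge of the remaining graph. Either side of this bridge is a union of components of $(N,E\setminus X)$, and its vector is the unit vector of f. ♦

For the analysis, fix an optimal solution X of (2) and let OPT be its value. We call the components of $(N,E\setminus X)$ the *parts*. By Property 2 the edges of E between different parts form a feasible solution, so their capacity is exactly OPT. Summing over the parts K gives

$$\sum_K\delta(K)=2\,\mathrm{OPT}. \tag{3}$$

## 3. A FACTOR TWO ALGORITHM AND ITS TIGHT INSTANCES

A set S *splits* a set T if T has members both inside and outside S. For $\lambda\ge0$, call two nodes equivalent if every set that splits them has $\delta(S)>\lambda$. The equivalence classes are the *λ-classes*, and they become finer as λ grows. Any set with $\delta(S)\le\lambda$ is a union of λ-classes. Define

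$$W(\lambda)=\{v(S): S\text{ is a union of λ-classes}\},\qquad \nu(\lambda)=|F|-\dim W(\lambda),\qquad \Phi=\int_0^\infty\nu(\lambda)\,d\lambda .$$

Thus ν(λ) is the dimension of the cycle space of F after each λ-class is shrunk to a node. It vanishes for large λ because F is a forest.

We use the following theorem of Gomory and Hu [1961]. In polynomial time one can construct a tree on N, with a value on each edge, that has two properties.

- If S is a side of a tree edge, then δ(S) is the value of that edge. We call S a *tree cut*.
- The minimum of δ over the sets that split two given nodes is the smallest value on their tree path.

The λ-classes are therefore the components left after removing the tree edges of value at most λ. It follows that W(λ) is spanned by the vectors of the tree cuts of value at most λ.

To *complete* a subspace U, scan the tree cuts in nondecreasing order of value. Keep a cut if its vector is outside the span of U and the cuts already kept. The number of kept cuts with value greater than λ is $|F|-\dim(U+W(\lambda))$. Their total capacity is therefore

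$$\int_0^\infty\bigl(|F|-\dim(U+W(\lambda))\bigr)\,d\lambda. \tag{4}$$

The *basic algorithm* completes $U=\{0\}$ and deletes the edges of the kept cuts. By Property 2 its solution is feasible, and by (4) it costs at most Φ.

To compare Φ with OPT, let $s(S,\lambda)$ be the number of λ-classes that S splits.

**Lemma 1.** *Every $S\subseteq N$ satisfies $\int_0^\infty s(S,\lambda)\,d\lambda\le\delta(S)$.*

**Proof.** For $T\subseteq N$, let I(T, S) be the integral over λ of the number of λ-classes B such that S splits $B\cap T$. We prove $I(T,S)\le\delta(S)$ for all S by induction on |T|. The lemma is the case T = N.

If S does not split T, then I(T, S) = 0. Otherwise, choose a set Z that splits T and minimizes $z=\delta(Z)$. Let $T_1=T\cap Z$ and $T_2=T\setminus Z$, and suppose that S splits k of these two sets. For $\lambda<z$, all of T lies in one class. For $\lambda\ge z$, no class is split by Z. Hence

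$$I(T,S)=I(T_1,S)+I(T_2,S)+(1-k)z .$$

If k = 0, the right side is z, and $z\le\delta(S)$ by the choice of Z. If k = 1, only one term can be nonzero, and induction applies.

Let k = 2. The sets $S\cap Z$ and $Z\setminus S$ divide $T_1$ exactly as S does. The sets $S\setminus Z$ and $N\setminus(S\cup Z)$ divide $T_2$ exactly as S does. By induction,

$$2I(T_1,S)+2I(T_2,S)\le\delta(S\cap Z)+\delta(Z\setminus S)+\delta(S\setminus Z)+\delta(N\setminus(S\cup Z)).$$

An edge that contributes to the right side contributes twice, and it lies in $\partial S$ or $\partial Z$. The right side is thus at most $2\delta(S)+2z$, which gives $I(T,S)\le\delta(S)$. ♦

Let h(λ) be the number of parts K with $\delta(K)>\lambda$. Let r(λ) be the number of λ-classes that meet at least two parts. Put $\Delta=2\,\mathrm{OPT}-\Phi$.

**Lemma 2.** *(a) The vectors of the parts with $\delta(K)>\lambda$ span the quotient $GF(2)^F/W(\lambda)$. Consequently $h\ge\nu$ and $\int_0^\infty(h-\nu)\,d\lambda=\Delta\ge0$.*

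*(b) $\int_0^\infty r\,d\lambda\le\Delta$.*

**Proof.** The vectors of all parts span the whole space, and those with $\delta(K)\le\lambda$ lie in W(λ). By (3), $\int h\,d\lambda=2\,\mathrm{OPT}$. This proves (a).

For (b), let p(B) be the number of parts that meet the λ-class B. The vectors $v(K\cap B)$ span the whole space. For a fixed B they sum to $v(B)\in W(\lambda)$. Hence

$$\nu(\lambda)\le\sum_B(p(B)-1)=\sum_K s(K,\lambda)-r(\lambda).$$

Integrating, and using Lemma 1 and (3), gives $\Phi\le2\,\mathrm{OPT}-\int r\,d\lambda$. ♦

The basic algorithm therefore costs at most $2\,\mathrm{OPT}-\Delta$, and only instances with very small Δ remain. In those instances the vectors of the parts are almost independent at most scales, and the parts split few classes. The next section exploits both facts.

## 4. THE IMPROVED ALGORITHM

We use the constants

$$\varepsilon=10^{-5},\qquad D=4\cdot10^{6},\qquad \tau=1/320 .$$

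### Levels, Hubs and Ears

Fix an *offset* $\xi\in[1,1+\varepsilon)$. For each integer i, put

$$\lambda_i=\xi(1+\varepsilon)^i,\qquad W_i=W(\lambda_i),\qquad b_i=\nu(\lambda_i)-\nu(\lambda_{i+1}).$$

We refer to i as a *level*. Fewer than n levels have $b_i>0$. For such a level, let $\pi_i$ be the smallest value in the Gomory–Hu tree that exceeds $\lambda_i$. Then $\lambda_i<\pi_i\le\lambda_{i+1}$, and $W(\lambda)\subseteq W_i$ for all $\lambda<\pi_i$. Sums involving $\pi_i$ run over these levels only. The basic algorithm keeps exactly $b_i$ cuts with value in $(\lambda_i,\lambda_{i+1}]$, so

$$\sum_i\pi_ib_i\le\Phi. \tag{5}$$

Let $F_i$ be a maximal subset of F that is a forest after each $\lambda_{i+1}$-class is shrunk to a node. Now shrink the coarser $\lambda_i$-classes instead. The edges of $F_i$ form a multigraph, possibly with loops.

This multigraph has a cycle space of dimension $b_i$. Indeed, it has $|F_i|=\dim W_{i+1}$ edges. By maximality, $F_i$ connects the same classes as F does, so its rank is $\dim W_i$. Delete the edges that lie on no cycle, then delete the isolated nodes, and call the result $Q_i$. If $b_i=0$, then $Q_i$ is empty.

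An end of an edge of $Q_i$ is a *port*. Each port is located at a node of N, and we say that it belongs to $S\subseteq N$ if that node does. A node of $Q_i$ with at least D + 2 ports is a *hub*. Let $q_i$ be the number of hubs.

Open each hub by turning each of its ports into a separate leaf. In each component of the opened graph, list the hub ports in any order as $p_1,\dots,p_j$. The pairs

$$\{p_1,p_2\},\ \{p_2,p_3\},\ \dots,\ \{p_{j-1},p_j\}$$

are called *ears* of level i. Let $m_i$ be the number of ears of level i.

A set $S\subseteq N$ is *regular at level i* if it is a union of $\lambda_{i+1}$-classes and it does not split the ports of any non-hub node of $Q_i$. Regular sets are closed under unions, differences and symmetric differences. A set that is regular at a level below i is a union of $\lambda_i$-classes, so it is also regular at level i. The *ear vector* of S is the indicator vector of the ears of level i that S splits.

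**Lemma 3.** *(a) $q_i\le2b_i/D$ and $m_i\le b_i+q_i$.*

*(b) If S is regular at level i and splits no ear of level i, then $v(S)\in W_i$.*

*(c) If k sets are regular at level i and have linearly independent ear vectors, then their vectors v(S) span a space of dimension at least $k-q_i$ modulo $W_i$.*

**Proof.** (a) Every node of $Q_i$ has degree at least 2. The sum of (degree − 2) over all nodes is twice the number of edges minus twice the number of nodes, which is at most $2b_i$. Each hub contributes at least D to this sum. This bounds $q_i$.

For each ear, fix a path between its two ports in the opened graph. For a set Y of ears, let Z(Y) be the symmetric difference of their paths. The odd-degree nodes of Z(Y) in the opened graph are the ports that occur an odd number of times in Y. If Y is nonempty there is such a port, so the linear map $Y\mapsto Z(Y)$ is injective.

Let $\mathcal Y$ be the space of sets Y that have an even number of ear ends at every hub. It has codimension at most $q_i$, and it is mapped into the cycle space of $Q_i$. Hence $m_i-q_i\le b_i$.

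For (b) and (c), let Z be in the cycle space of $Q_i$ and let S be regular. The number of edges of Z with exactly one end in S has the same parity as the number of ports of Z in S. Each non-hub node contributes an even number of such ports. Therefore

$$\langle v(S),Z\rangle\equiv\text{the number of hub ports of } Z \text{ in } S \pmod 2. \tag{6}$$

(b) Each component of the opened graph contains an even number of hub ports of Z. If S splits no ear, these ports are all inside S or all outside S. By (6), v(S) is orthogonal to the cycle space. Its restriction to $F_i$ is therefore a cut of the shrunken multigraph.

So there is a union S′ of $\lambda_i$-classes such that $v(S\triangle S')$ vanishes on $F_i$. The set $S\triangle S'$ is a union of $\lambda_{i+1}$-classes. By the maximality of $F_i$, its vector vanishes on all of F. Thus $v(S)=v(S')\in W_i$.

(c) Let S be a symmetric difference of some of the k sets, and suppose that $v(S)\in W_i$. Then $\langle v(S),Z(Y)\rangle=0$ for every $Y\in\mathcal Y$. By (6), the ear vector of S is orthogonal to $\mathcal Y$, so it lies in a fixed space of dimension at most $q_i$. Since the k ear vectors are independent, the linear relations among the vectors v(S) modulo $W_i$ form a space of dimension at most $q_i$. ♦

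Lemma 3 lets us replace cycles, which may be long, by pairs of nodes. The price is one dimension per hub.

### Trials and Labels

Choose one node of N in each hub and call it the *anchor* of the hub. Fix an order of the ears of each level.

A *trial* consists of a state in $\{0,1,\dots,7\}$ for every ear, together with one extra bit. An ear in state 0 or 1 is *selected*, and its state determines which of its ports is the *head* and which is the *tail*. The selected ears are the *labels* of the trial. We order the labels by increasing level. Within a level we use the fixed order or its reverse, according to the extra bit.

We need only a small family of trials. Assign the ears of all levels distinct elements of a field $GF(2^\kappa)$, where $\kappa\ge3$ is as small as possible. For each polynomial of degree at most 2 over this field, give every ear the first three bits of the polynomial's value at its element. Combine each such assignment with both values of the extra bit.

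There are O(n) ears by Lemma 3(a), so there are $O(n^3)$ trials. In a uniformly random trial from this family, the states of any three ears are independent and uniform, and the extra bit is independent of all the states.

Let ℓ be a label of level i. Write $t_\ell$ for the node at its head, and put $\pi_\ell=\pi_i$. A set is *admissible for ℓ* if it is regular at level i and contains none of the following:

- the tail of ℓ;
- a port of a later label of level i;
- the anchor of a hub of level i or higher.

The empty set is always admissible.

**Property 3.** *Let S be admissible for ℓ.*

*(a) If $t_\ell\in S$, then $\delta(S)\ge\pi_\ell$.*

*(b) S does not contain the head of any later label.*

**Proof.** Let i be the level of ℓ. In (a), S splits $t_\ell$ from the anchor of its hub. These two nodes lie in one $\lambda_i$-class, so their minimum cut is a Gomory–Hu value greater than $\lambda_i$.

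Part (b) holds by definition for labels of level i. For a level j > i, the set S is a union of $\lambda_j$-classes and contains no anchor of level j. It is therefore disjoint from every hub of level j. ♦

Suppose that we have an admissible set $S_\ell$ for every label. Call ℓ *served* if $t_\ell\in S_\ell$. Remove the overlaps in the order of the labels, by putting

$$S'_\ell=S_\ell\setminus\bigcup_{\ell'<\ell}S_{\ell'},\qquad X'=\bigcup_\ell\partial S'_\ell .$$

Define the *net cost* of the family to be

$$u(X')-\sum_{\ell\text{ served}}\pi_\ell .$$

**Lemma 4.** *From admissible sets with net cost ζ, one can compute in polynomial time a feasible solution of (2) with capacity at most $\Phi+\zeta+2\Phi/D$.*

**Proof.** Each $S'_\ell$ is admissible for ℓ, because the earlier sets are regular at the level of ℓ. If ℓ is served, then $t_\ell\in S'_\ell$ by Property 3(b). Thus $S'_\ell$ splits the ear ℓ and splits no later label of the same level.

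Suppose that $k_i$ labels of level i are served. The ear vectors of their sets $S'_\ell$ contain a triangular matrix with unit diagonal, so they are independent. Let $U_i\subseteq W_{i+1}$ be the span of the vectors $v(S'_\ell)$ of these labels. By Lemma 3(c), $U_i$ has dimension at least $k_i-q_i$ modulo $W_i$.

Let U be the sum of the spaces $U_i$. We claim that for every λ,

$$\dim(U+W(\lambda))-\dim W(\lambda)\ \ge\sum_{i:\ \pi_i>\lambda}(k_i-q_i). \tag{7}$$

For each level i in this sum, choose as many vectors of $U_i$ as possible that are independent modulo $W_i$. Consider a nontrivial combination of the chosen vectors, and let i be the highest level that it uses. The vectors from lower levels lie in $W_i$, and $W(\lambda)\subseteq W_i$. The combination is not in $W_i$, and so it is not in W(λ). This proves (7).

Delete X′ together with the edges of the tree cuts that complete U. By Property 2 this solution is feasible. By (4) and (7), the tree cuts have total capacity at most $\Phi-\sum_i\pi_i(k_i-q_i)$. Finally, $\sum_i\pi_iq_i\le2\Phi/D$ by Lemma 3(a) and (5). ♦

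### The Linear Program

It remains to find admissible sets whose net cost is sufficiently negative. For a function x on N, write

$$\|x\|=\sum_{e=ab\in E}u_e\,|x(a)-x(b)| .$$

For each label ℓ we introduce a function $x_\ell:N\to[0,1]$. If ℓ has level i, we impose three linear conditions:

- $x_\ell$ is constant on each $\lambda_{i+1}$-class;
- $x_\ell$ is constant on the ports of each non-hub node of $Q_i$;
- $x_\ell$ is zero at the nodes that an admissible set for ℓ must avoid.

The indicator of an admissible set satisfies these conditions. Conversely, they imply that every set $\{a:x_\ell(a)>\theta\}$ with $\theta\ge0$ is admissible. Define

$$\sigma(x)=\sum_\ell\bigl(\|x_\ell\|-\pi_\ell x_\ell(t_\ell)\bigr),\qquad \Gamma(x)=\frac12\Bigl(\sum_\ell\|x_\ell\|-\Bigl\|\sum_\ell x_\ell\Bigr\|\Bigr).$$

If the $x_\ell$ are indicators of disjoint sets, then Γ(x) is the capacity of the edges that join two of the sets. These are the edges that the sets share. The linear program is

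$$\text{Minimize } \Psi(x)=(1+\tau)\,\sigma(x)-\tau\,\Gamma(x) \tag{8}$$

subject to the conditions above. In Ψ, each $\|x_\ell\|$ has coefficient $1+\tau/2$ and $\|\sum_\ell x_\ell\|$ has coefficient τ/2. Both are positive, so (8) is a linear program of polynomial size. Let $\Psi^*$ be its optimal value, and let $\Pi=\sum_\ell\pi_\ell$.

**Lemma 5.** *One can compute in polynomial time admissible sets with net cost at most $\Psi^*+\tau^2\Pi$.*

**Proof.** Let x be optimal for (8). Choose independent uniform thresholds $\theta_\ell\in[0,1)$, and put $S_\ell=\{a:x_\ell(a)>\theta_\ell\}$. The label ℓ is served with probability $x_\ell(t_\ell)$.

Fix an edge $e=ab$ of E. Put $g_\ell=x_\ell(a)-x_\ell(b)$ and $y_\ell=\max\{x_\ell(a),x_\ell(b)\}$. The edge is in X′ exactly when the first set $S_\ell$ that meets {a, b} contains only one of a and b. Hence

$$\Pr[e\in X']=\sum_\ell|g_\ell|\prod_{\ell'<\ell}(1-y_{\ell'}). \tag{9}$$

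Let $\ell^*$ be the first label with $y_{\ell^*}>\tau$. If there is none, regard all labels as coming before $\ell^*$. By (9),

$$\Pr[e\in X']\le\sum_\ell|g_\ell|-\tau\sum_{\ell>\ell^*}|g_\ell| .$$

By the triangle inequality,

$$\frac12\Bigl(\sum_\ell|g_\ell|-\Bigl|\sum_\ell g_\ell\Bigr|\Bigr)\le\sum_{\ell<\ell^*}|g_\ell|+\sum_{\ell>\ell^*}|g_\ell| .$$

For $\ell<\ell^*$, the number $g_\ell$ is unchanged if $x_\ell$ is replaced by $\min\{x_\ell,\tau\}$. Combining the last two inequalities, multiplying by $u_e$ and summing over e, we obtain

$$\mathbb E\,u(X')\le\sum_\ell\|x_\ell\|-\tau\,\Gamma(x)+\tau\sum_\ell\|\min\{x_\ell,\tau\}\| . \tag{10}$$

We have $\|x_\ell\|=\int_0^1\delta(\{x_\ell>\theta\})\,d\theta$. By Property 3(a), the integrand is at least $\pi_\ell$ whenever $\theta<x_\ell(t_\ell)$. Therefore

$$\|\min\{x_\ell,\tau\}\|=\|x_\ell\|-\int_\tau^1\delta(\{x_\ell>\theta\})\,d\theta\le\|x_\ell\|-\pi_\ell\bigl(x_\ell(t_\ell)-\tau\bigr).$$

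The last sum in (10) is thus at most $\sigma(x)+\tau\Pi$. Subtracting $\sum_\ell\pi_\ell x_\ell(t_\ell)$ from (10) shows that the expected net cost is at most $\Psi(x)+\tau^2\Pi$.

To remove the randomness, treat the labels one at a time. Replace $x_\ell$ by the indicator of whichever of its at most n + 1 threshold sets gives the smallest expected net cost. The expectation can be computed from (9), and it never increases. ♦

### Statement of the Algorithm

The construction depends on ξ only through the way the intervals $(\lambda_i,\lambda_{i+1}]$ group the positive Gomory–Hu values. Each such value equals some $\lambda_i$ for exactly one offset. These offsets, together with ξ = 1, produce all the possible groupings. There are at most n of them, and they are rationals of polynomial length.

The *improved algorithm* first runs the basic algorithm. Then, for each of these offsets and each trial, it solves (8), rounds the solution by Lemma 5, and completes it by Lemma 4. It returns the cheapest solution found. The algorithm is deterministic and runs in polynomial time.

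## 5. ANALYSIS OF THE IMPROVED ALGORITHM

If OPT = 0 or $\Delta\ge10^{-13}\,\mathrm{OPT}$, the basic algorithm already costs at most $(2-10^{-13})\,\mathrm{OPT}$. For the rest of the analysis, assume that

$$\mathrm{OPT}>0\qquad\text{and}\qquad\Delta<10^{-13}\,\mathrm{OPT}.$$

We first choose the offset. Put $\varphi=(h-\nu)+(D+1)r$. By Lemma 2, $\varphi\ge0$ and $\int\varphi\,d\lambda\le(D+2)\Delta$.

If ξ is uniform on $[1,1+\varepsilon)$, then $\lambda_i$ is uniform on an interval of length $\varepsilon(1+\varepsilon)^i$, and these intervals partition $(0,\infty)$. Also $\lambda_{i+1}\le(1+\varepsilon)^{i+2}$. By averaging, some offset satisfies

$$\sum_i\lambda_{i+1}\,\varphi(\lambda_i)\le\frac{(1+\varepsilon)^2}{\varepsilon}(D+2)\Delta\le0.041\,\mathrm{OPT}. \tag{11}$$

Fix such an offset. The algorithm examines an offset with the same grouping, and so it constructs hubs, ears and trials for this one.

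A part K has *level i* if $\lambda_i<\delta(K)\le\lambda_{i+1}$. It is then a union of $\lambda_{i+1}$-classes. Parts with δ(K) = 0 play no role.

For each i, form an *ear graph*. It has one vertex for each part of level i that is regular at level i, and one further vertex ρ for the rest of N. Each ear of level i is an edge between the vertices that contain its two ports. Choose a spanning tree in every component. Root it at ρ if the component contains ρ, and at an arbitrary part otherwise.

A part K of level i is *good* if it is regular at level i, is not a root, and contains no anchor of level i or higher. Every other part with δ(K) > 0 is *bad*. For a good part K, let $e_K$ be the ear that joins K to its parent. Exactly one port of $e_K$ is in K.

**Lemma 6.** *The sum of δ(K) over the bad parts is at most 0.05 OPT.*

**Proof.** We consider the three ways in which a part can be bad.

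Suppose that a part of level i is not regular. It splits the ports of some non-hub node of $Q_i$. This node is one of the $r(\lambda_i)$ classes that meet two or more parts, and it has at most D + 1 ports. So at most $(D+1)\,r(\lambda_i)$ parts of level i are not regular.

Next consider a component of the ear graph that does not contain ρ. The union of its parts is regular and splits no ear. By Lemma 3(b), the vectors of these parts sum to an element of $W_i$. Different components give linear relations with disjoint supports among the $h(\lambda_i)$ parts with $\delta(K)>\lambda_i$. By Lemma 2(a), the vectors of those parts have rank $\nu(\lambda_i)$ modulo $W_i$. So at most $h(\lambda_i)-\nu(\lambda_i)$ parts of level i are roots.

Each part of level i has $\delta(K)\le\lambda_{i+1}$. By (11), the first two kinds of bad part contribute at most 0.041 OPT.

Finally, an anchor of level j makes at most one part bad, and that part has $\delta(K)\le\lambda_{j+1}\le(1+\varepsilon)\pi_j$. The anchors therefore contribute at most

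$$(1+\varepsilon)\sum_j\pi_jq_j\le(1+\varepsilon)\frac{2\Phi}{D}<0.001\,\mathrm{OPT}.\quad ♦$$

**Lemma 7.** *Some trial satisfies $\Psi^*+\tau^2\Pi\le-2\cdot10^{-6}\,\mathrm{OPT}$.*

**Proof.** Choose a trial uniformly at random. Call a good part K *placed* if $e_K$ is selected with its head in K, and no later label of the same level has a port in K. A placed part is admissible for the label $e_K$ and contains its head.

Define a solution x of (8) as follows. For each placed part K, give the label $e_K$ the indicator of K. Give all other labels the zero function. We bound the expectations of σ(x), Π and Γ(x) in turn.

A good part is placed with probability at most 1/8. If its level is i, then $\delta(K)-\pi_i\le\varepsilon\lambda_i\le\varepsilon\,\delta(K)$. By (3),

$$\mathbb E\,\sigma(x)\le\frac{\varepsilon}{4}\,\mathrm{OPT}. \tag{12}$$

Each ear is selected with probability 1/4. By Lemma 3(a), (5) and $\Phi\le2\,\mathrm{OPT}$,

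$$\mathbb E\,\Pi=\frac14\sum_i\pi_im_i\le\frac14\Bigl(1+\frac2D\Bigr)\Phi\le0.501\,\mathrm{OPT}. \tag{13}$$

The value Γ(x) is the capacity of the edges between two placed parts. For a good part K, let a(K) be the number of ears of its level that have a port in K. Every ear has two ports, so

$$\sum_{K\text{ good}}\delta(K)\,a(K)\le\sum_i(1+\varepsilon)\pi_i\cdot2m_i\le4.01\,\mathrm{OPT}. \tag{14}$$

Let K and K′ be distinct good parts. Their ears $e_K$ and $e_{K'}$ are distinct. Both parts are placed if the following three events occur.

1. Both ears are selected, with their heads in K and K′ respectively. This has probability 1/64.

2. No other ear counted by a(K) or a(K′) is selected. There are at most a(K) + a(K′) − 2 such ears. Given the first event, each is selected with probability 1/4, by three-wise independence.

3. If the parts have the same level and one is the parent of the other, then the child's ear precedes the parent's ear. This depends only on the extra bit and has probability at least 1/2.

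The third event deals with the only possible conflict between $e_K$ and $e_{K'}$. If the levels are equal and $e_K$ has a port in K′, then K′ is the parent of K. In that case $e_{K'}$ has no port in K.

By a union bound for the second event,

$$\Pr[K\text{ and }K'\text{ are placed}]\ge\frac1{128}\Bigl(1-\frac{a(K)+a(K')-2}{4}\Bigr)=\frac{6-a(K)-a(K')}{512}.$$

By Lemma 6, the edges between two good parts have capacity at least 0.95 OPT. Sum the last inequality over these edges, weighted by capacity, and use (14). This gives

$$\mathbb E\,\Gamma(x)\ge\frac{6\cdot0.95-4.01}{512}\,\mathrm{OPT}\ge\tau\,\mathrm{OPT}. \tag{15}$$

Since $\Psi^*\le\Psi(x)$, inequalities (12), (13) and (15) imply

$$\mathbb E\,[\Psi^*+\tau^2\Pi]\le\Bigl(\frac{(1+\tau)\varepsilon}{4}-0.499\,\tau^2\Bigr)\mathrm{OPT}.$$

The first term in parentheses is less than $2.51\cdot10^{-6}$, and $0.499\,\tau^2$ is greater than $4.87\cdot10^{-6}$. The lemma follows. ♦

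Apply Lemmas 5 and 4 to the trial given by Lemma 7. Since $\Phi\le2\,\mathrm{OPT}$ and $2\Phi/D\le10^{-6}\,\mathrm{OPT}$, the resulting solution has capacity at most

$$2\,\mathrm{OPT}-2\cdot10^{-6}\,\mathrm{OPT}+10^{-6}\,\mathrm{OPT}=(2-10^{-6})\,\mathrm{OPT}.$$

Together with the cases set aside at the start of this section, this proves our main result.

**Theorem 1.** *The subset feedback edge set problem on undirected graphs with nonnegative rational edge weights has a deterministic polynomial-time approximation algorithm with ratio $2-10^{-13}$.*

## 6. THE PARTIAL INVERSE SPANNING TREE PROBLEM

When the required edges have a common cost, the transformation of Section 2 preserves objective values, so Theorem 1 applies directly. The costs of the other edges may be arbitrary.

Now suppose that the required edges have L distinct costs. For each such cost C, contract the required edges whose cost differs from C, and form the instance (2) for the remaining required edges. Contracting other edges of F does not affect whether a required edge lies on a cycle.

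By Property 1, an optimal vector d for (1), with $d_f=c_f$ on F, gives the feasible solution $\{e\notin F:c_e<C\le d_e\}$ of this instance. Its capacity is at most the optimal value of (1).

Solve each of the L instances by Theorem 1. Raise each edge to the largest C for which it was deleted. The resulting vector satisfies the condition of Property 1 for every required edge. Its objective value is at most the sum of the L capacities. This gives the following theorem.

**Theorem 2.** *Consider the partial inverse spanning tree problem under the weighted $L_1$ norm in which costs may only be raised. If the required edges have a common cost, the problem has a deterministic polynomial-time approximation algorithm with ratio $2-10^{-13}$. If they have L distinct costs, it has one with ratio $(2-10^{-13})L$.*

Theorem 2 gives no constant ratio when L is unbounded, and it does not cover the version in which costs may move in both directions. We also leave open whether (2) can be approximated as well as its special case, multiway cut.
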